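# How Sensitive to Time Can Uniform Discrete Diffusion Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2026) proved that the optimal uniform diffusion predictor for $N$ training sequences hardly depends on its time input. Their guarantee requires well-separated sequences and an input obtained by corrupting one of them. We determine what happens when either condition is dropped. Let $L$ be the sequence length, $K\ge L$ the vocabulary size, and $n=\log_K N\ge1$. Without separation, the worst-case Fisher sensitivity per token, averaged over times bounded away from the endpoints, is $\Theta(\min\{n,\sqrt L\}^3/L)$. Dataset size alone therefore forces insensitivity exactly when $N=K^{o(L^{1/3})}$, and the worst population optimum has sensitivity $\Theta(\sqrt L)$. We then show that separation begins to help at Hamming distance $\Theta(\log N)$. Finally, the guarantee cannot extend to held-out data. We construct a distribution whose samples are almost maximally separated, and whose finite-data oracle has sensitivity $e^{-\Omega(L)}$ on training inputs but $\Theta(n^2)$, the largest possible order, on held-out inputs.

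## 1 Introduction

A diffusion model normally receives a corrupted sample together with its noise level. The second input is sometimes redundant. Under Gaussian noise it can often be removed at little cost (Sun et al., 2025; Kadkhodaie et al., 2026). Under masking, the optimal predictor ignores it altogether (Zheng et al., 2025; Ou et al., 2025).

Uniform diffusion models (UDMs) do not mark the corrupted positions, and their optimal predictor does depend on time. Hong et al. (2026) measure this dependence by a Fisher sensitivity. They prove that it is negligible for the *finite-data oracle*, the predictor that is optimal for the empirical distribution, when the input stays much closer to one training sequence than to its competitors. They observe similar behavior in trained networks on test data, and they note that their theory does not cover that case.

Their result gives no bound for data with near-duplicates, for the population optimum, or for typical unseen inputs. This leads to our question:

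> *How sensitive to time can the oracle be without separation, or away from the training set?*

**First, we find the sharp rate without separation.** With $n=\log_KN$, the worst case over datasets is $\Theta(\min\{n,\sqrt L\}^3/L)$, with no logarithmic gap. This one formula connects the finite-data regime to the population regime. The upper bound comes from an exact conservation law. The lower bound comes from data that imitate a small amount of extra noise.

**Second, we locate the amount of separation that matters.** Sequences at pairwise distance $c\log N$ can still attain the worst-case rate. At distance $C\log N$, the sensitivity is at most $1/N$.

**Finally, we show that insensitivity need not carry over to held-out data.** In our example the training sequences differ in almost every position, and the population optimum is nearly insensitive. On held-out inputs, the finite-data oracle is more sensitive than the population optimum by a factor $\Omega(nL)$. Finite data can thus create time dependence as well as suppress it.

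The table summarizes the results. The parameter ranges are given in the theorems.

| Data | Inputs | Worst-case sensitivity per token |
|---|---|---|
| any $N$ sequences | training | $\Theta(\min\{n,\sqrt L\}^3/L)$ |
| any distribution | drawn from it | $\Theta(\sqrt L)$ |
| distance at least $c\log N$ | training | $\Theta(\min\{n,\sqrt L\}^3/L)$ |
| distance at least $C\log N$ | training | at most $1/N$ |
| i.i.d., distance at least $(1-\delta)L$ | held-out | $\Theta(n^2)$ |

## 2 Background

We use the setting of Hong et al. (2026). Appendix A discusses related work, and Appendix B contains all proofs.

**Notation.** The tokens are $0,\dots,K-1$. For a sequence $x$ of length $L$, we write $x^i$ for token $i$ and $x^{-i}$ for the other tokens. The number of positions at which $x$ and $z$ agree is $M(x,z)$, and $M^i(x,z)$ is the same count outside position $i$. We use the linear schedule $\alpha=1-t$ and set $\rho_t=K\alpha/t$.

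Fix $\varepsilon\in(0,1/4]$ and the time window $\mathcal T=[\varepsilon,1-\varepsilon]$. Unless stated otherwise, $c,C,L_0,n_0$ are positive constants that depend only on $\varepsilon$.

**Uniform diffusion.** Let $X\sim p$. At time $t$, each position is independently *resampled* with probability $t$, meaning that its token is replaced by a uniform one. The result $Z$ has conditional law
$$
q_t(z\mid x)=(t/K)^L(1+\rho_t)^{M(x,z)}.\tag{1}
$$
The negative evidence lower bound (NELBO) of Schiff et al. (2025) is minimized by the leave-one-out posterior (Gourevitch et al., 2026),
$$
\mu^i_a(z,t)=\Pr\nolimits_t(X^i=a\mid Z^{-i}=z^{-i}).
$$
We call $\mu$ the *oracle* of $p$. The conditional law of $Z^i$ given $Z^{-i}$ is $\pi_a^i=\alpha\mu_a^i+t/K$. We usually omit $i,z,t$. A prime denotes differentiation in time with $z$ held fixed.

A *dataset* is a list of $N$ sequences, with repeats allowed. Its empirical distribution is $\hat p_N$, and $n=\log_KN$.

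**Definition 1 (Time sensitivity).** The Fisher sensitivity of Hong et al. is $\mathcal I^i_t(z)=\sum_{a:\mu_a>0}(\mu_a')^2/\mu_a$. For the oracle of $p$, with $Z$ obtained by corrupting $X\sim p$ at time $t$, set
$$
F_t(p)=\frac1L\sum_i\mathbb E\,\mathcal I_t^i(Z),\qquad
G_t(p)=\frac{\alpha}{L}\sum_i\mathbb E\sum_a\Big(\pi_a+\frac1K\Big)\Big(\frac{\mu'_a}{\pi_a}\Big)^2 .
$$
Their averages over $t\in\mathcal T$ are $\bar F(p)$ and $\bar G(p)$.

The quantity $G_t$ is the sensitivity of the training loss. If the oracle is given time $s$ when the true time is $t$, the per-token NELBO integrand increases by $\frac12G_t(p)(s-t)^2+o((s-t)^2)$; see Appendix B.1.

**The separation guarantee.** Suppose a training sequence $x$ has at least $\Delta$ more matches with $z^{-i}$ than every training sequence that differs from $x$ at position $i$. Theorem 2 of Hong et al. gives
$$
\mathcal I^i_t(z)\le \frac{NL^2K^2t^{\Delta-2}}{(K-(K-1)t)^{\Delta+2}} .
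$$
Their Proposition 3 shows that, for $K\gg L$, a corruption of $x$ is likely to have this margin when $x$ is at Hamming distance much larger than $\log N+\Delta$ from the other training sequences.

## 3 Time Sensitivity Without Separation

### 3.1 The Sharp Rate, from Finite Data to the Population

**Theorem 1 (Worst-case time sensitivity).** *Let $N\ge K\ge L\ge L_0$ and $m=\min\{n,\sqrt L\}$. With maxima taken over all datasets of $N$ sequences,*
$$
c\,\frac{m^3}{L}\le\max\bar F(\hat p_N)\le C\,\frac{m^3}{L},
\qquad
c\,\frac{m^2}{L}\le\max\bar G(\hat p_N)\le C\,\frac{m^2}{L}.
$$
*A single dataset attains both lower bounds at every $t\in\mathcal T$. Moreover, for all $K\ge2$, all $L$, and every distribution $p$,*
$$
\bar F(p)\le C\sqrt L,\qquad \bar G(p)\le C .
$$

When $N$ is polynomial in $K$, every dataset has sensitivity $O(1/L)$, however many near-duplicates it contains. The two corpora considered by Hong et al. have $n\approx1.5$ and $n\approx1.7$. We have not optimized constants, so the theorem describes scaling and is not a numerical certificate for those corpora.

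The theorem also says where an argument from dataset size must stop. The worst-case Fisher sensitivity tends to zero if and only if $n=o(L^{1/3})$. For the loss sensitivity, the condition is $n=o(\sqrt L)$. At $n=\sqrt L$, datasets are already as sensitive as arbitrary distributions.

We also have explicit bounds at each fixed time.

**Proposition 1 (Bounds at a fixed time).** *Let $N\ge K\ge L\ge2$ and $0<t\le1-K^{-1/2}$. For every dataset, every input $z$ and every position $i$,*
$$
\mathcal I^i_t(z)\le\frac{65\,n^2}{t^2\alpha^2},\qquad\qquad
F_t(\hat p_N)\le\frac{260\,n^2\log N}{L\,t^2\alpha^4}.
$$

For $n\le\sqrt L$ and $t\in\mathcal T$, the second bound is within a factor $O(\log K)$ of the lower bound in Theorem 1. Removing this factor on average, and treating the population, requires a different argument.

### 3.2 A Conservation Law for Time Sensitivity

Let $R$ be the number of resampled positions, and let $R^i$ be this number outside position $i$. Define
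$$
V(t)=\mathbb E\operatorname{Var}(R\mid Z),\qquad
r_a=\mathbb E[R^i\mid X^i=a,Z^{-i}]-\mathbb E[R^i\mid Z^{-i}],\qquad
\phi_a=\frac{\alpha\mu_a}{\pi_a}.
$$
Here $V$ measures the remaining uncertainty about the amount of corruption. The number $\phi_a$ is the posterior probability that position $i$ was kept, given that it shows token $a$.

**Proposition 2 (Conservation law).** *For every distribution $p$ and every $t\in(0,1)$,*
$$
Lt^2\alpha^3G_t(p)=\alpha t^2\Big(\frac{V}{t^2}\Big)'
+\frac1K\sum_i\mathbb E\sum_a\phi_a\big[1+\alpha-\phi_a-2(1-\phi_a)r_a\big].
$$

The left side is the loss sensitivity summed over all $L$ positions. Up to a remainder, it is a derivative of one scalar quantity, so its time integral is controlled by a boundary value. For a dataset, both $V$ and the remainder are $O(n^2)$. This gives $\bar G=O(n^2/L)$.

The Fisher sensitivity also responds to tokens whose predicted probability is below about $1/K$, which the loss barely distinguishes from noise. Their expected mass, summed over all positions, is $O(n)$. Their log-probabilities change at rate $O(n)$. They therefore contribute $O(n^3)$ in total.

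### 3.3 Data That Imitate Noise Attain the Bound

**Definition 2 (Noise-imitating patterns).** Split $k^2$ positions into $k$ blocks of length $k$. A *pattern* selects one position in each block and one token for that position. Its string has these tokens at the selected positions and $0$ elsewhere. There are $N_k=(kK)^k$ patterns. Let $\nu_k$ be the law of the string of a uniformly random pattern.

Consider a mixture of the all-zero string and $\nu_k$. The $k$ extra random tokens are comparable to the standard deviation of the number of corrupted positions, so both components remain plausible after corruption. The oracle weighs them by comparing the amount of noise it sees with the amount its time input predicts. The resulting log-odds change at a rate of order $k$.

Each of the $k^2$ positions is nonzero with posterior probability of order $1/k$. The total Fisher sensitivity is thus of order $k^2\cdot k^{-1}\cdot k^2=k^3$. A dataset can contain every pattern when $k$ is a small multiple of $\min\{n,\sqrt L\}$.

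> **Takeaway on dataset size.** On training inputs, $N=K^{o(L^{1/3})}$ forces vanishing average sensitivity with no geometric assumption. The exponent $1/3$ cannot be improved.

## 4 How Much Separation Is Needed?

The construction above uses repeated and nearly repeated sequences. One might hope that removing them already improves the rate. It does not, until the distance reaches the scale required by Hong et al.

**Theorem 2 (The separation scale is $\log N$).** *Let $N\ge K\ge L\ge L_0$ and $m=\min\{n,\sqrt L\}$.*

*(a) If $n\ge n_0$ and $\log N\le L/4$, there are $N$ sequences at pairwise Hamming distance at least $c\log N$ with $\bar F(\hat p_N)\ge cm^3/L$ and $\bar G(\hat p_N)\ge cm^2/L$.*

*(b) If $N$ sequences are at pairwise distance at least $d$, then for all $t\in\mathcal T$,*
$$F_t(\hat p_N)\le CL^2N(1-\varepsilon/2)^{d}.$$
*In particular, $F_t(\hat p_N)\le1/N$ when $d\ge C\log N$.*

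Part (b) is the mechanism of Hong et al., stated in expectation. For part (a), we append a distinct word of a high-rate binary code to each sequence. The code separates the clean sequences. After corruption, so many codewords remain plausible that the posterior over patterns is almost unchanged.

> **Takeaway on separation.** In this range of parameters, a distance of $c\log N$ leaves the worst-case rate unchanged, while a distance of $C\log N$ makes the sensitivity negligible.

## 5 Insensitivity Need Not Extend to Held-Out Data

Now draw the training sequences independently from a population $p$. Let $F_t^{\rm test}(\hat p_N)$ be the average of $L^{-1}\sum_i\mathcal I^i_t(Z)$ for the oracle of $\hat p_N$, where $Z$ is a corruption of a fresh sample from $p$. Proposition 1 gives $F_t^{\rm test}(\hat p_N)\le Cn^2$ on $\mathcal T$. This bound is attained even under almost maximal separation.

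**Theorem 3 (Maximal held-out sensitivity).** *Fix $\delta\in(0,1/2]$, and let the constants depend on $\varepsilon$ and $\delta$. Suppose that $K\ge L\ge L_0$, $\ 1+\delta\le n\le\sqrt L$ and $\log N\le cL$. There is a distribution $p$ such that, with probability at least $1-1/N$ over $N$ independent samples from $p$, the following hold for all $t\in\mathcal T$.*

*(a) The samples are at pairwise distance at least $(1-\delta)L$, and $F_t(\hat p_N)\le e^{-cL}$.*

*(b) The population optimum satisfies $F_t(p)\le Cn/L$.*

*(c) The finite-data oracle satisfies $cn^2\le F_t^{\rm test}(\hat p_N)\le Cn^2$.*

Parts (b) and (c) concern the same inputs, so the added sensitivity is caused by replacing $p$ with a finite sample. For $K=L$ and $n=\sqrt L$, the held-out sensitivity has order $L$. By Theorem 1, no population optimum exceeds order $\sqrt L$ on average.

The population has three classes. Two are the components from Section 3.3, each extended by a long random string over its own small alphabet. A fresh sequence from the third class matches these two classes better than it matches any training sequence of its own class. The oracle must then choose between the first two classes, and the time input drives this choice. Since their alphabets are disjoint, the choice changes the prediction at almost every position.

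> **Takeaway on held-out data.** Separation of the training set, even together with an insensitive population optimum, does not improve the general $O(n^2)$ bound on unseen inputs.

## 6 Conclusion

The two hypotheses in the finite-data guarantee play different roles. Separation can be removed at a sharp polynomial price. The restriction to training inputs cannot be removed. An explanation of the insensitivity observed on test data must therefore use further properties of language or of the network.

Our results concern oracles, and sensitivity is a local measure that does not by itself give the cost of deleting the time input. We leave open the exact worst case on training inputs at a single time, the sharp dependence on $\varepsilon$, and the finite-data rate for $K\ll L$.

## References

- R. Casado Noguerales, B. Schölkopf, T. Hofmann, A. Raoufi. What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381, 2026.
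- D. Dmitriev, Z. Huang, Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.
- S. Gourevitch et al. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.
- S. Hayakawa. From truncation to commitment: Persistent context in uniform discrete diffusion. arXiv:2609.01043, 2026.
- A. Helbling et al. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.
- C. Hong, C.-H. Lai, S. Hayakawa, Y. Takida, J. C. Ye, Y. Mitsufuji. Does uniform discrete diffusion need time? arXiv:2609.30977, 2026.
- S. Ito, A. Dechant. Stochastic time evolution, information geometry, and the Cramér–Rao bound. *Physical Review X*, 2020. arXiv:1810.06832.
- Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.
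- J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*, 2025.
- Y. Schiff et al. Simple guidance mechanisms for discrete diffusion models. *ICLR*, 2025.
- Z. Shen. A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample. arXiv:2609.33008, 2026.
- Q. Sun, Z. Jiang, H. Zhao, K. He. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.
- T. Takahashi, T. Takahashi, Y. Kabashima. Dynamical regimes of discrete diffusion models. arXiv:2604.10961, 2026.
- C. Williams, A. Campbell, A. Doucet, S. Syed. Score-optimal diffusion schedules. arXiv:2412.07877, 2024.
- K. Zheng et al. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. *ICLR*, 2025.

## Appendix A: Related Work

**Time in uniform diffusion.** Gourevitch et al. (2026) and Casado Noguerales et al. (2026) identify the leave-one-out posterior as the target of the plug-in parameterization. The closest work is Hong et al. (2026). The Fisher sensitivity, its expression through match counts, and the separation mechanism are theirs. We know of no earlier matching bounds for this sensitivity without separation or on held-out inputs. Dmitriev et al. (2026) bound the error from freezing the leave-one-out predictor during a sampling step. There the input changes together with time, whereas we hold it fixed.

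**Separated and memorized data.** Hayakawa (2026) also studies when a corrupted word of a separated code is decodable. Takahashi et al. (2026) analyze the time at which discrete diffusion collapses onto a training example.

**Blind Gaussian denoising.** Sun et al. (2025), Kadkhodaie et al. (2026) and Helbling et al. (2026) study when a Gaussian noise level can be inferred from the input. The analysis of Kadkhodaie et al. includes an upper bound on the squared noise-level derivative of the denoiser that is cubic in the intrinsic dimension. Shen (2026) determines, up to logarithms, the minimax rate for estimating the noise level. That lower bound uses a signal law that imitates extra noise, an idea from deconvolution, and Definition 2 is a discrete version of it. As Shen notes, ambiguity of the noise level does not by itself force the denoiser to change. Our lower bounds concern that change.

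**Fisher information about time.** The decay of temporal Fisher information along a Markov process is known (Ito and Dechant, 2020), and Lemma 1 is the standard calculation behind it. Williams et al. (2024) use the Gaussian counterpart of its dissipation term to design schedules. Proposition 2 isolates the leave-one-out part of the dissipation, and the terms of order $L$ cancel exactly.

## Appendix B: Omitted Proofs

If $\mu_a=0$ at one time in $(0,1)$, then $\mu_a=0$ at all such times. We set $r_a=0$ for these tokens. Constants may change from line to line, and $L_0$ is taken large enough wherever needed.

### B.1 Formulas for the Two Sensitivities

Let $B^j$ indicate that position $j$ is resampled. The joint law of $(X,B^{-i},Z^{-i})$ depends on $t$ only through the factor $t^{R^i}\alpha^{L-1-R^i}$. The logarithmic derivative of this factor is $(R^i-(L-1)t)/(t\alpha)$. Differentiating the ratio that defines $\mu_a$ gives
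$$
\mu_a'=\frac{\mu_ar_a}{t\alpha}.\tag{2}
$$
Given $(X,Z)$, every mismatched position was resampled, and the matched positions were kept independently with probability $\kappa=\rho_t/(1+\rho_t)$. Hence
$$
r_a=-\kappa\big(\mathbb E[M^i\mid X^i=a,Z^{-i}]-\mathbb E[M^i\mid Z^{-i}]\big),
\qquad
\mathcal I_t^i\le\frac{\operatorname{Var}(M^i\mid Z^{-i})}{t^2\alpha^2}.\tag{3}
$$
These formulas restate Proposition 2 of Hong et al. Put $h_a=\phi_ar_a$. By (2),
$$
A:=Lt^2\alpha^2F_t=\sum_i\mathbb E\sum_a\mu_ar_a^2,\qquad
Q:=Lt^2\alpha^3G_t=\sum_i\mathbb E\sum_a\Big(\pi_a+\frac1K\Big)h_a^2 .\tag{4}
$$
If disjoint sets of tokens have oracle masses $y_1,y_2,\ldots>0$, then Cauchy–Schwarz gives
$$
\mathcal I^i_t\ge\sum_j\frac{(y_j')^2}{y_j},\qquad
\sum_a\Big(\pi_a+\frac1K\Big)\Big(\frac{\mu_a'}{\pi_a}\Big)^2\ge(y_1')^2.\tag{5}
$$

To interpret $G_t$, let $\hat\mu$ be a prediction that depends only on $z^{-i}$, and let $\hat\pi=\alpha\hat\mu+t/K$. The part of the NELBO integrand (Hong et al., Eq. 2) that depends on $\hat\mu$ is
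$$
\frac1{K\alpha}\Big[\frac1{\hat\pi_{Z^i}}+\sum_a\frac{q_t(a\mid X^i)}{q_t(Z^i\mid X^i)}\log\frac{\hat\pi_{Z^i}}{\hat\pi_a}\Big].
$$
Its mean given $Z^{-i}$ exceeds the value at $\hat\mu=\mu$ by
$$
\frac1\alpha\Big[\mathrm{KL}(\pi\|\hat\pi)+\frac1K\sum_a\Big(\frac{\pi_a}{\hat\pi_a}-1-\log\frac{\pi_a}{\hat\pi_a}\Big)\Big].
$$
Take $\hat\mu=\mu(z,s)$, expand at $s=t$, and average over $i$ and $Z$. The leading term is $\frac12G_t(s-t)^2$.

### B.2 Proof of Proposition 2

Let $z^{i\to a}$ be $z$ with token $i$ replaced by $a$. The law $p_t$ of $Z$ solves $\alpha p_t'=\mathcal Lp_t$, where
$$\mathcal Lf(z)=\sum_i\frac1K\sum_a\big(f(z^{i\to a})-f(z)\big).$$
Define
$$
g_j=\frac{\mathcal L^jp_t}{p_t},\qquad
\mathcal E(f)=\sum_i\mathbb E\,\frac1K\sum_a\big(f(Z^{i\to a})-f(Z)\big)^2 .
$$

**Lemma 1 (Dissipation).** *For $j=1,2$, we have $\alpha\frac{d}{dt}\mathbb E g_j^2=-\mathcal E(g_j)$. With $Y=R-Lt$,*
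$$
tg_1=\mathbb E[Y\mid Z],\qquad t^2g_2=\mathbb E[Y^2-\alpha R\mid Z].
$$

*Proof.* The function $v=\mathcal L^jp_t$ also solves $\alpha v'=\mathcal Lv$. The operator $\mathcal L$ is symmetric, so
$$
\alpha\frac d{dt}\sum_z\frac{v^2}{p_t}
=\sum_z\big(2g_j\mathcal Lv-g_j^2\mathcal Lp_t\big)
=\sum_zp_t\big(2g_j\mathcal Lg_j-\mathcal L(g_j^2)\big)=-\mathcal E(g_j).
$$
Next, $\mathcal L^jp_t=(\alpha\partial_t)^jp_t$. The joint law of $(X,B,Z)$ depends on $t$ only through $w=t^R\alpha^{L-R}$. We have $\alpha\partial_tw=wY/t$ and $(\alpha\partial_t)^2w=w(Y^2-\alpha R)/t^2$. Summing over $(X,B)$ proves both formulas. ∎

*Proof of Proposition 2.* Since $\operatorname{Var}R=Lt\alpha$, Lemma 1 gives $\mathbb Eg_1^2=L\alpha/t-V/t^2$. Differentiating,
$$
\mathcal E(tg_1)=\alpha L+\alpha t^2(V/t^2)'.\tag{6}
$$
We now compute the left side position by position. Fix $i$ and $z^{-i}$. Given $Z^i=a$, the position was kept with probability $\phi_a$, in which case $X^i=a$. Otherwise $Z^i$ carries no information about the other positions. So for any function $\psi$ of $R^i$,
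$$
\mathbb E[\psi\mid Z=z^{i\to a}]-\mathbb E[\psi\mid z^{-i}]
=\phi_a\big(\mathbb E[\psi\mid X^i=a,z^{-i}]-\mathbb E[\psi\mid z^{-i}]\big).\tag{7}
$$
Since $R=R^i+B^i$, the value $tg_1(z^{i\to a})$ equals $h_a-\phi_a$ plus a term that does not depend on $a$.

Write $\langle\cdot\rangle_\pi$ and $\langle\cdot\rangle_u$ for averages over tokens under $\pi$ and under the uniform law. Let
$$
\mathcal D(f)=\sum_{a,b}\frac{\pi_a}K(f_a-f_b)^2=\langle f^2\rangle_\pi+\langle f^2\rangle_u-2\langle f\rangle_\pi\langle f\rangle_u .
$$
Then $\mathcal E(tg_1)=\sum_i\mathbb E\,\mathcal D(h-\phi)$. We have $\langle h\rangle_\pi=0$ and $\langle\phi\rangle_\pi=\alpha$. Also $\pi_a\phi_a=\pi_a-t/K$, which gives $\langle h\phi\rangle_\pi=-t\langle h\rangle_u$ and $\langle\phi^2\rangle_\pi=\alpha-t\langle\phi\rangle_u$. Substituting these identities,
$$
\mathcal D(h-\phi)=\alpha+\langle h^2\rangle_\pi+\langle h^2\rangle_u+2\langle h(1-\phi)\rangle_u-\langle\phi(1+\alpha-\phi)\rangle_u .
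$$
Sum over $i$, take expectations, and compare with (6). The terms $\alpha L$ cancel, and (4) gives the claim. ∎

### B.3 Proof of Proposition 1

In this subsection $p=\hat p_N$, $\ N\ge K\ge L$ and $t\le1-K^{-1/2}$.

**Lemma 2 (The posterior nearly maximizes the match count).** *Fix $z$ and $i$, and let $D=\max_xM^i(x,z)-M^i(X,z)$, where $x$ ranges over the dataset. Given $Z^{-i}=z^{-i}$,*
$$
\mathbb E\big[D^2\mathbf 1\{D>8n\}\big]\le 1/L,\qquad \mathbb E D^2\le65n^2 .
$$
*The same bounds hold with $M$ in place of $M^i$, given $Z=z$.*

*Proof.* We have $1+\rho_t\ge K\alpha\ge\sqrt K$. By (1), the posterior probability of $D>8n$ is at most $NK^{-4n}=K^{-3n}\le L^{-3}$. Both bounds follow from $0\le D\le L$. ∎

For $j=0,1,2$, define $U_j=\sum_i\mathbb E\sum_a\mu_a(1-\phi_a)|r_a|^j$, where $|r_a|^0=1$.

**Lemma 3 (Total uncertainty).** *We have $\sum_i\mathbb E\sum_a\mu_a(1-\mu_a)\le4\alpha^{-2}\log N$. If $t\in\mathcal T$ and $L\ge L_0$, then also $U_0\le Cn$.*

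*Proof.* Let $\iota_a=\mathrm{KL}(q_t(\cdot\mid a)\|\pi)$. Then
$$
\sum_i\mathbb E\sum_a\mu_a\iota_a=\sum_i\big[H(Z^i\mid Z^{-i})-H(Z^i\mid X^i)\big]\le H(Z)-H(Z\mid X)\le\log N.\tag{8}
$$
Since $q_t(a\mid a)-\pi_a=\alpha(1-\mu_a)$, Pinsker's inequality gives $\iota_a\ge\alpha^2/2$ whenever $\mu_a\le1/2$. Therefore
$$\sum_a\mu_a(1-\mu_a)\le2(1-\max_a\mu_a)\le4\alpha^{-2}\sum_a\mu_a\iota_a,$$
and the first claim follows from (8).

For the second claim, note that $\mu_a(1-\phi_a)=\mu_at/(K\pi_a)\le\min\{\mu_a,1/(\varepsilon K)\}$. There are three cases.

- If $\mu_a\le K^{-1/2}$, then $\pi_a\le K^{-1/2}$. Data processing for the event $\{a\}$ gives $\iota_a\ge\frac\alpha2\log K-\log2\ge\frac\varepsilon4\log K$.
- If $K^{-1/2}<\mu_a\le1/2$, then $\mu_a\iota_a\ge\varepsilon^2/(2\sqrt K)\ge\varepsilon^2(\log K)/(2K)$.
- At most one token has $\mu_a>1/2$.

In the first two cases, $\mu_a(1-\phi_a)\le C\mu_a\iota_a/\log K$. By (8), $U_0\le Cn+L/(\varepsilon K)\le Cn$. ∎

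*Proof of Proposition 1.* The first bound follows from (3) and Lemma 2. For the second, put $d_a=\mathbb E[D\mid X^i=a,z^{-i}]\ge0$. By (3), Jensen's inequality and Lemma 2,
$$
\sum_a\mu_ar_a^2\le\frac12\sum_{a\ne b}\mu_a\mu_b(d_a-d_b)^2
\le\sum_a\mu_a(1-\mu_a)d_a^2\le64n^2\sum_a\mu_a(1-\mu_a)+\frac1L .
$$
Lemma 3 now gives $A\le256n^2\alpha^{-2}\log N+1\le260n^2\alpha^{-2}\log N$. ∎

### B.4 Proof of the Upper Bounds in Theorem 1

By (4), it suffices to bound $\int_{\mathcal T}A$ and $\int_{\mathcal T}Q$.

**Finite data.** By (3), $r_a=\kappa(d_a-\mathbb E[D\mid z^{-i}])$, and both terms in the parentheses are nonnegative. Hence
$$r_a^2\le\mathbb E[D^2\mid X^i=a,z^{-i}]+\mathbb E[D^2\mid z^{-i}].$$
Lemmas 2 and 3 and Cauchy–Schwarz then give
$$
U_2\le129n^2U_0+1\le Cn^3,\qquad U_1\le\sqrt{U_0U_2}\le Cn^2 .
$$
Given $(X,Z)$, the variable $L-R$ is binomial with parameters $M$ and $\kappa$. By Lemma 2 and $K\ge L$,
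$$
V=\kappa^2\,\mathbb E\operatorname{Var}(M\mid Z)+\kappa(1-\kappa)\mathbb EM\le65n^2+\frac L{1+\rho_t}\le Cn^2 .
$$
Since $\phi_a/K=(\alpha/t)\mu_a(1-\phi_a)$, Proposition 2 implies
$$Q\le\alpha t^2(V/t^2)'+\frac{2\alpha}t(U_0+U_1).$$
Dividing by $\alpha t^2$ and integrating gives $\int_{\mathcal T}Q\le Cn^2$.

Finally, $\sum_a\mu_a\phi_ar_a^2=\langle h^2\rangle_\pi/\alpha$. Thus $A\le Q/\alpha+U_2$, and $\int_{\mathcal T}A\le Cn^3$.

**Arbitrary distributions.** Here $K$, $L$ and $p$ are unrestricted. We have $\mathbb EY^2\le L/4$, $\ \mathbb EY^4\le L^2$ and $R\le L$. Lemma 1 therefore gives
$$
\int_{\mathcal T}\mathcal E(g_j)\,dt\le\mathbb Eg_j^2\big|_{t=\varepsilon}\le CL^j,\qquad j=1,2.\tag{9}
$$
Because $\langle h\rangle_\pi=0$, we have $Q=\sum_i\mathbb E\,\mathcal D(h)$. Also $\mathcal D(h)\le2\mathcal D(h-\phi)+2\mathcal D(\phi)$ and $\mathcal D(\phi)\le1$. Hence $Q\le2\mathcal E(g_1)+2L$, and $\int_{\mathcal T}Q\le CL$.

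To bound $A$, we use the second moment as well. Let $Y_i=R^i-(L-1)t$, and define
$$
\sigma_i^2=\mathbb E[Y_i^2\mid Z^{-i}],\qquad
s_a=\mathbb E[Y_i^2\mid X^i=a,Z^{-i}]-\sigma_i^2,\qquad \tilde h_a=\phi_as_a,
$$
with $s_a=0$ if $\mu_a=0$. We have $|\mathbb E[Y_i\mid Z^{-i}]|\le\sigma_i$. If $|r_a|>4\sigma_i$, Jensen's inequality gives $s_a\ge(|r_a|-\sigma_i)^2-\sigma_i^2\ge r_a^2/2$. So in every case,
$$r_a^2\le4\sigma_i|r_a|+2|s_a|.$$
Multiply by $\mu_a=\pi_a\phi_a/\alpha$, sum over $a$ and $i$, and take expectations. Since $\sum_i\mathbb E\sigma_i^2\le L^2/4$, Cauchy–Schwarz yields
$$
\alpha A\le2L\sqrt Q+2\sqrt{L\tilde Q},\qquad\text{where }\ \tilde Q=\sum_i\mathbb E\langle\tilde h^2\rangle_\pi .\tag{10}
$$
By (7), $\langle\tilde h^2\rangle_\pi=\operatorname{Var}(\mathbb E[Y_i^2\mid Z]\mid Z^{-i})$. Since $|Y-Y_i|\le1$, we can write
$$Y_i^2=(Y^2-\alpha R)+\alpha Lt+\eta_i,\qquad |\eta_i|\le3|Y|+1,$$
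so that $\mathbb E\eta_i^2\le7L$. A variance is at most the mean squared distance to any center, so $\sum_i\mathbb E\operatorname{Var}(g_2\mid Z^{-i})\le\mathcal E(g_2)$. With Lemma 1, this gives $\tilde Q\le2\mathcal E(g_2)+14L^2$.

By (9), $\int_{\mathcal T}\tilde Q\le CL^2$. Integrating (10) and applying Cauchy–Schwarz in $t$ gives $\int_{\mathcal T}A\le CL^{3/2}$. The bounds in terms of $m$ follow by taking the better of the two estimates. ∎

### B.5 Proof of the Lower Bounds in Theorem 1

Let $z$ be a string on the $k^2$ positions of Definition 2. The likelihood ratio at $z$ between corrupted $\nu_k$ and the corrupted zero string is
$$
\Lambda=\prod_{b=1}^k\lambda_b,\qquad
\lambda_b=\frac1k\sum_{j\in\text{block }b}\xi_j,\qquad
\xi_j=\frac{1}{Kq_t(z^j\mid0)}=\begin{cases}1/t,&z^j\neq0,\\ 1/(K\alpha+t),&z^j=0.\end{cases}
$$
For $t\in\mathcal T$, we have $\xi_j\le1/\varepsilon$ and $|(\log\xi_j)'|\le1/\varepsilon$.

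**Lemma 4 (Both components remain plausible).** *Let $1\le k\le\sqrt K$, $\ K\ge16/\varepsilon^4$ and $t\in\mathcal T$. There is a set $E_t$ with $q_t(E_t\mid0)\ge c$ on which*
$$
\tfrac14\le\Lambda\le C,\qquad\text{and}\qquad \lambda_b\ge 1/k,\quad(\log\lambda_b)'\le-\tfrac12\quad\text{for all }b.
$$

*Proof.* Let $P_0$ and $P_1$ be the corrupted laws of the zero string and of $\nu_k$. Under $P_0$, the $\xi_j$ are independent, with mean $1$ and second moment at most $1/\varepsilon$. Hence
$$\mathbb E_1\Lambda=\mathbb E_0\Lambda^2\le\big(1+1/(k\varepsilon)\big)^k\le e^{1/\varepsilon}.$$
Let $E_t$ be the event that $1/4\le\Lambda\le4e^{1/\varepsilon}$ and every block contains a nonzero token. Under $P_1$, the lower bound on $\Lambda$ fails with probability at most $1/4$ by a change of measure. The upper bound fails with probability at most $1/4$ by Markov's inequality. Each selected position is uniform after corruption, so the last condition fails with probability at most $k/K\le1/4$. Thus $P_1(E_t)\ge1/4$, and $P_0(E_t)\ge e^{-1/\varepsilon}/16$.

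If block $b$ has $d\ge1$ nonzero tokens, then $k\lambda_b=d/t+u$, where $u=(k-d)/(K\alpha+t)$. Both $u$ and $u'$ lie between $0$ and $k/(K\varepsilon^2)\le1/4$. Therefore $1\le k\lambda_b\le\frac54d/t$ and $-k\lambda_b'\ge d/t^2-\frac14\ge\frac34d/t$. ∎

**Lemma 5 (Every position is sensitive).** *There are $k_0,c_1>0$, depending only on $\varepsilon$, with the following property. In the setting of Lemma 4, let $k\ge k_0$, and let the data law be $(\delta_0+\omega\nu_k)/(1+\omega)$ with $\omega\in[1/3,1]$. For every $z\in E_t$ and every position $i$, the oracle mass $y_i$ of the nonzero tokens satisfies*
$$y_i\ge c_1/k,\qquad(\log y_i)'\le-c_1k .$$

*Proof.* Suppose $i$ lies in block $b$. Put $\Lambda_-=\Lambda/\lambda_b$, and let $\tilde\lambda$ be $\lambda_b$ with $\xi_i$ replaced by $1$. Bayes' rule gives
$$
y_i=\Big(1-\frac1K\Big)\frac{\omega\Lambda_-}{k}\,\theta,\qquad\theta=\frac1{1+\omega\Lambda_-\tilde\lambda}.
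$$
On $E_t$, we have $\Lambda_-\ge\varepsilon/4$ and $\tilde\lambda\le\lambda_b+1/k\le2\lambda_b$. So $\theta\ge1/(1+2\Lambda)\ge c$, and $y_i\ge c/k$. Moreover,
$$
(\log y_i)'=\theta(\log\Lambda_-)'-(1-\theta)(\log\tilde\lambda)'\le-\theta\,\frac{k-1}2+\frac1\varepsilon .
$$
This is at most $-c_1k$ when $k_0$ is large and $c_1$ is small. ∎

**The dataset.** Let $k=\lfloor m/3\rfloor$, and suppose first that $k\ge k_0$. Then $k^2\le L$ and $N_k\le K^{2k}\le N^{2/3}\le N/2$. Include the string of each pattern $\lfloor N/(2N_k)\rfloor$ times, padded with zeros to length $L$. Let all remaining sequences be zero.

The patterns account for between $N/4$ and $N/2$ entries, so Lemma 5 applies. The first $k^2$ corrupted tokens lie in $E_t$ with probability at least $c$. On this event, each of these positions has $(y_i')^2/y_i\ge c_1^3k$ and $(y_i')^2\ge c_1^4$. By (5), $F_t\ge ck^3/L$ and $G_t\ge ck^2/L$.

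If $k<k_0$, then $m\le C$, and it suffices to prove $F_t,G_t\ge c/L$. Let $J=\lfloor K/2\rfloor$. Include each sequence $(a,1,0,\dots,0)$ with $1\le a\le J$ exactly $\lfloor N/(2J)\rfloor$ times, and let the remaining sequences be zero. The event $1\le Z^1\le J$ has probability at least $\varepsilon/3$. On this event, the oracle odds of $X^2=1$ are
$$\omega\Big(1+\frac{K\alpha}{Jt}\Big),\qquad\omega\in[1/3,1].$$
These odds lie in $[1/3,3/\varepsilon]$, and their logarithmic derivative is $-1/(t^2J/K+t\alpha)\le-1$. The corresponding probability therefore has derivative at most $-c$, and (5) completes the proof. ∎

### B.6 Proof of Theorem 2

We first show that small changes in the pattern weights are harmless.

**Lemma 6 (Stability).** *Let $W=\sum_v\beta_v(1+\rho_t)^{e_v}$, with constants $\beta_v>0$ and $|e_v|\le k$, where $k\ge1$. Obtain $\tilde W$ by multiplying term $v$ by a function $\gamma_v$ of time. Suppose that at some $t\in\mathcal T$, all $v$ satisfy $|\gamma_v-1|\le\zeta$ and $|\gamma_v'|\le\zeta$, where $\zeta\le1/2$. Then at that time,*
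$$\tfrac12\le\tilde W/W\le\tfrac32,\qquad|(\log\tilde W)'-(\log W)'|\le10\zeta k/\varepsilon .$$

*Proof.* Let $w_v$ be the terms of $W$ divided by $W$, so that $\tilde W/W=1+\sum_vw_v(\gamma_v-1)$. We have $|(\log(1+\rho_t))'|\le1/(t\alpha)\le2/\varepsilon$, and hence $\sum_v|w_v'|\le4k/\varepsilon$. Thus $|(\tilde W/W)'|\le\zeta(4k/\varepsilon+1)\le5\zeta k/\varepsilon$. ∎

**Part (a): the code.** Let $\ell=\lceil(1+\varepsilon/4)\log_2N\rceil$, so that $\log N\le\ell\le2\log N\le L/2$. For small $c$, a binary Hamming ball of radius $c\ell$ has at most $N^{\varepsilon/4}\le2^\ell/N$ points. The greedy Gilbert–Varshamov construction therefore gives a code $\mathcal C\subset\{0,1\}^\ell$ with $N$ words and distance at least $c\log N$.

Let $\tilde Z$ be the corruption of a uniform codeword, and let $w_x$ be the posterior probability of $x\in\mathcal C$ given $\tilde Z$. Revealing the set $S$ of kept positions can only increase the probability of guessing the codeword. Given $S$, this probability is at most $2^{|S|}/N$. Hence
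$$
\mathbb E\max_xw_x\le(2-t)^\ell/N\le2N^{-\varepsilon/4}.
$$
So $\max_xw_x\le4N^{-\varepsilon/4}$ with probability at least $1/2$.

**Part (a): the labels.** Let $k=\lfloor\varepsilon m/40\rfloor$. Then $k\ge k_0$ when $n_0$ and $L_0$ are large. Also $k^2\le L/2$ and $N_k\le N^{\varepsilon/20}$.

Give each codeword an independent random label $v(x)$. The label is $\varnothing$ with probability $\beta_\varnothing=1/2$, and it is each pattern $v$ with probability $\beta_v=1/(2N_k)$. The training sequence for $x$ consists of $x$, the string of its label, and zero padding. The string of $\varnothing$ is zero. These sequences are at pairwise distance at least $c\log N$.

Given $\tilde Z$, label $v$ has posterior probability $\beta_v\gamma_v$, where
$$\gamma_v=\beta_v^{-1}\sum_xw_x\mathbf 1\{v(x)=v\}.$$
Put $\zeta=\min\{1/2,c_1\varepsilon/40\}$. Call $(t,\tilde z)$ *good* if $|\gamma_v-1|\le\zeta$ and $|\gamma_v'|\le\zeta$ for all $v$.

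Fix $(t,\tilde z)$ with $\max_xw_x\le4N^{-\varepsilon/4}$. Over the random labels, $\gamma_v$ has mean $1$ and $\gamma_v'$ has mean $0$. We have $\sum_xw_x^2\le4N^{-\varepsilon/4}$ and $|w_x'|\le2\ell w_x/\varepsilon$. By Hoeffding's inequality, the pair fails to be good with probability at most
$$4(N_k+1)\exp\big(-cN^{3\varepsilon/20}/\log^2N\big)\le1/2.$$
The law of $\tilde Z$ does not depend on the labels. By Fubini's theorem, some labeling makes $(t,\tilde Z)$ good with probability at least $1/4$ for $t$ uniform in $\mathcal T$. Fix this labeling.

**Part (a): the sensitivity.** Given a good pair, the label is $\varnothing$ with probability at least $1/4$. So the corrupted pattern positions lie in $E_t$ with probability at least $c$.

At a pattern position $i$, let $\tilde y_i$ be the oracle mass of the nonzero tokens. By (1), the quantity $y_i$ of Lemma 5 with $\omega=1$ is a ratio of two sums of the form $W$ in Lemma 6, with $e_v=M^i(v,z)-M^i(0,z)$. The quantity $\tilde y_i$ is the same ratio with the factors $\gamma_v$ inserted. Lemmas 5 and 6 give
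$$\tilde y_i\ge c_1/(3k),\qquad(\log\tilde y_i)'\le-c_1k/2.$$
By (5), $\bar F\ge ck^3/L$ and $\bar G\ge ck^2/L$.

**Part (b).** Fix $i$. Let $q_j$ be the law of $Z^{-i}$ given training sequence $j$, and let $w_j=q_j/\sum_lq_l$. By (3), $\mathcal I_t^i\le CL^2\sum_{j\ne l}w_jw_l$. For distinct tokens $a,b$,
$$\sum_z\sqrt{q_t(z\mid a)q_t(z\mid b)}\le t+2/\sqrt K\le1-\varepsilon/2.$$
Two training sequences differ in at least $d-1$ positions other than $i$. Consequently,
$$
\mathbb E\sum_{j\ne l}w_jw_l
=\frac1N\sum_{j\ne l}\sum_{z^{-i}}\frac{q_jq_l}{\sum_rq_r}
\le\frac1N\sum_{j\ne l}\sum_{z^{-i}}\sqrt{q_jq_l}\le N(1-\varepsilon/2)^{d-1}.
$$
The last assertion of the theorem follows from $L\le N$. ∎

### B.7 Proof of Theorem 3

Constants now depend on $\varepsilon$ and $\delta$. We choose the constant in the hypothesis $\log N\le cL$ last, small relative to the exponents obtained below.

**The population.** Let $k=\lceil\delta n/8\rceil$. Either $k=1$ or $k\le\delta n/4$. In both cases, $k^2\le\delta L/4$ and $N_k\le N^{1/(1+\delta)}$.

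Split the positions into a prefix of length $L_A=\lfloor\delta L/4\rfloor$, a set of $k^2$ pattern positions, and a suffix. The suffix has length at least $(1-\delta/2)L$. Put $J=\lceil4/\delta\rceil$, and partition the vocabulary into $S_0,S_1,S_2$ with $|S_0|=|S_1|=J$. Then $|S_2|\ge K/2\ge 2J$.

Let $p$ be the equal mixture of the following classes. Within each class, the three parts are independent.

| Class | Prefix | Pattern positions | Suffix |
|---|---|---|---|
| 0 | zero | zero | i.i.d. uniform on $S_0$ |
| 1 | zero | $\nu_k$ | i.i.d. uniform on $S_1$ |
| 2 | i.i.d. Bernoulli$(1/4)$ | zero | i.i.d. uniform on $S_2$ |

**The training set.** Let $\zeta=\varepsilon/40$. Consider the following events, none of which involves $t$.

- (T1) Any two samples agree in at most $\delta L/2$ suffix positions.
- (T2) Every sample of class 2 has at least $L_A/8$ ones in its prefix.
- (T3) The number of samples of class 0, and the number of samples of class 1 with each given pattern, are within a factor $1\pm\zeta$ of their means.

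Two samples agree at a suffix position with probability at most $1/J\le\delta/4$, independently across positions given their classes. By Hoeffding's inequality, (T1) or (T2) fails with probability at most
$$N^2e^{-\delta^2L/8}+Ne^{-L_A/32}\le1/(2N).$$
Each mean in (T3) is at least $N/(3N_k)\ge N^{\delta/2}/3$. By the Chernoff bound, (T3) fails with probability at most
$$2(N_k+1)\exp(-\zeta^2N^{\delta/2}/9)\le1/(2N).$$
Fix a training set that satisfies all three events, and fix $t\in\mathcal T$.

**Part (a).** Event (T1) gives pairwise distance at least $(1-\delta)L\ge L/2$. Theorem 2(b) then gives $F_t(\hat p_N)\le e^{-cL}$.

**Part (b).** Let $\Gamma$ be the class of $X\sim p$, and write $\operatorname{mmse}(\cdot)=\mathbb E\operatorname{Var}(R^i\mid\cdot)$. Additional conditioning reduces this quantity, so
$$
\begin{aligned}
\mathbb E\sum_a\mu_ar_a^2&=\operatorname{mmse}(Z^{-i})-\operatorname{mmse}(Z^{-i},X^i)\\
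&\le\big[\operatorname{mmse}(Z^{-i})-\operatorname{mmse}(Z^{-i},\Gamma)\big]
+\big[\operatorname{mmse}(Z^{-i},\Gamma)-\operatorname{mmse}(Z^{-i},\Gamma,X^i)\big].
\end{aligned}
$$
The first bracket is at most $L^2$ times the error probability of any estimator of $\Gamma$ from $Z^{-i}$. For $b\in\{0,1\}$, count the suffix tokens of $Z^{-i}$ that lie in $S_b$. This count has mean at least $\varepsilon L/2$ in class $b$, and mean at most $J$ in the other classes. Thresholding both counts at $\varepsilon L/4$ recovers $\Gamma$ with error probability at most $e^{-cL}$.

The second bracket is $t^2\alpha^2$ times the expected Fisher sensitivity of the oracle that knows the class. By independence, it vanishes except at pattern positions in class 1. At such a position $i$, in block $b$, that oracle predicts
$$(1-y)\delta_0+y\,\mathrm{Unif},\qquad y=\Big(1+\sum_{j\in\text{block }b,\ j\ne i}\xi_j\Big)^{-1}.$$
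Here $y$ is the posterior probability that position $i$ was selected, so $\mathbb Ey=1/k$. If $k=1$, the prediction is constant. Otherwise, data processing bounds its Fisher sensitivity by $(y')^2/(y(1-y))\le y/\varepsilon^2$. Summing over positions gives
$$F_t(p)\le CL^2e^{-cL}+\frac k{\varepsilon^2L}\le \frac{Cn}L.$$

**Part (c).** The upper bound is Proposition 1. For the lower bound, condition on the fresh sample having class 2, which has probability $1/3$. Let $M_0(z)$ be the number of zeros of $z$ outside the suffix. Consider these events.

- (H1) The pattern positions of $Z$ lie in $E_t$.
- (H2) No suffix token of $Z$ lies in $S_0\cup S_1$.
- (H3) Every training sequence $x$ of class 2 has $M(x,Z)\le M_0(Z)$.

The first two events are independent. Their probabilities are at least $c$ and $(1-2J/K)^L\ge e^{-4J}$, respectively. For a training sequence $x$ of class 2,
$$
M(x,Z)-M_0(Z)=\sum_{j\in\text{prefix}:\,x^j=1}\big(\mathbf 1\{Z^j=1\}-\mathbf 1\{Z^j=0\}\big)+\sum_{j\in\text{suffix}}\mathbf 1\{Z^j=x^j\}.
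$$
The summands are independent. Each prefix term has mean $-\alpha/2$, and each suffix term has mean at most $2/K$. By (T2), the total mean is at most $-\varepsilon L_A/16+2$. Hoeffding's inequality and a union bound over the training set show that (H3) fails with probability at most $e^{-cL}$. All three events therefore hold together with probability at least $c$.

Fix such a $z$ and any suffix position $i$. For $b\in\{0,1,2\}$, define
$$
W_b=\frac3N\sum_{\text{training }x\text{ of class }b}(1+\rho_t)^{M^i(x,z)-M_0(z)} .
$$
The finite-data oracle gives $S_b$ the mass $y_b=W_b/(W_0+W_1+W_2)$. By (H3), $W_2\le3$. By (H2), every exponent in $W_0$ is zero. So $W_0$ is constant in time, and (T3) places it in $[1-\zeta,1+\zeta]$. By (H2) and (T3),
$$
W_1=\frac1{N_k}\sum_v\gamma_v(1+\rho_t)^{e_v}.
$$
The $\gamma_v\in[1-\zeta,1+\zeta]$ are constants, and $e_v=M(v,z)-M(0,z)$ is computed on the pattern positions. When all $\gamma_v=1$, this sum equals $\Lambda$. Lemmas 4 and 6 therefore give
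$$\tfrac18\le W_1\le C,\qquad(\log W_1)'\le-\tfrac k2+\tfrac k4=-\tfrac k4.$$
It follows that $y_0,y_1\ge c$ and $(\log y_1)'-(\log y_0)'\le-k/4$. By (5),
$$
\mathcal I_t^i(z)\ge y_0\big((\log y_0)'\big)^2+y_1\big((\log y_1)'\big)^2\ge\frac{\min\{y_0,y_1\}}2\cdot\frac{k^2}{16}\ge cn^2 .
$$
This holds at all suffix positions, of which there are at least $3L/4$, on an event of probability at least $c$. Hence $F_t^{\rm test}(\hat p_N)\ge cn^2$. ∎
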